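\documentclass{llncs}
\usepackage{times}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[utf8]{inputenc}

\newcommand{\col}{\operatorname{col}}
\begin{document}

\title{\textsc{Faster Fixed-Parameter Algorithms for Rectilinear TSP and Rectilinear Steiner Tree on Few Horizontal Lines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $P$ be a set of $n$ points lying on $h$ horizontal lines of the plane, with distances measured in the $l_1$ norm. Cambazard and Catusse compute a shortest traveling salesman tour of $P$ in time $O(nh7^h)$ and a shortest rectilinear Steiner tree in time $O(nh5^h)$. We lower these bounds to $O(n\,3.57^h)$ and $O(nh^33^h)$. Our algorithms are deterministic and accept arbitrary coordinates; the bounds assume sorted input and unit-cost additions and comparisons. They rely on exchange arguments showing that most states of the usual dynamic programs are unnecessary. When the coordinates are integers between $0$ and $\Delta$, we also give Monte Carlo algorithms that compute the two optimal lengths in time $2.91^h(n\Delta)^{O(1)}$ and $(1+\sqrt2)^h(n\Delta)^{O(1)}$ respectively.
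\end{abstract}

\section{Introduction}
\label{intro}
Let $P$ be a set of $n$ points of the plane, called terminals. The Rectilinear Traveling Salesman Problem (RTSP) is to find a tour of $P$ of minimum $l_1$ length. The Rectilinear Steiner Tree problem (RST) is to connect $P$ by horizontal and vertical segments of minimum total length. We study both problems with respect to the number $h$ of horizontal lines that meet $P$. Cambazard and Catusse \cite{CC} solve them by sweeping the Hanan grid while recording a non-crossing partition of its frontier. Up to polynomial factors, their tables have $(4+\sqrt8)^h$ entries for RTSP and $5^h$ entries for RST, which gives the runtimes $O(nh7^h)$ and $O(nh5^h)$. We are not aware of smaller bases in the literature for arbitrary coordinates.

\medskip
This paper shows that RTSP can be solved deterministically in time
$$O\Big(nh^2\big(\tfrac{3+\sqrt{17}}{2}\big)^h\Big)=O(n\,3.57^h)$$
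(Theorem~\ref{thtsp}) and RST in time $O(nh^33^h)$ (Theorem~\ref{thrst}). We assume that the points are given sorted by each coordinate, and that lengths are added and compared in constant time. For integer coordinates in $[0,\Delta]$, randomization lowers the bases to $2.91$ and $1+\sqrt2<2.42$ for computing the optimal lengths, at the price of a factor polynomial in $n$ and $\Delta$ (Theorems~\ref{thtspr} and~\ref{thrstr}).

The tables of \cite{CC} are large enough to handle any edge lengths on a grid. In a Hanan grid, however, opposite sides of a rectangle have equal lengths, so an optimal solution can be deformed in many ways at no cost. For RTSP, we let the salesman skip terminals against a penalty. We then show that, on any vertical cut, every line traversed twice can be matched to a neighboring line traversed once, and that the input determines which line of such a pair is the doubled one. For RST, we store actual forests and allow a transition to delete an edge chosen earlier. Adjacent frontier vertices can then always be kept connected.

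\medskip
We first recall earlier work on RTSP. Rote \cite{Rote} solves the problem on $h$ parallel lines in time $O(n^h)$. The algorithm of \cite{CC} extends those designed for warehouses with two and three cross aisles \cite{RR,RK}. The closest structural result is due to Dunn et al.~\cite{Dunn}. They prove that a shortest warehouse tour does not need a doubled vertical segment to connect horizontal edges, and they note that this applies to RTSP, without deriving a new runtime. Our Lemma~\ref{spur} is a one-sided variant of their result and uses their transformation. We also use the classical fact that a connected plane Eulerian multigraph has a non-crossing Euler tour \cite{AK}.

For RST, the bound of \cite{CC} followed algorithms with bases $16$ and $10$ \cite{AGH,BTW}. In terms of $n$ alone, a subexponential algorithm is given in \cite{Fomin}. The states that remain after our exchange argument are essentially those used to enumerate polyominoes by transfer matrices \cite{Conway,Jensen}. There, adjacent occupied sites are connected by definition, whereas in RST this connection has a cost.

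Non-crossing partitions are a standard tool for connectivity problems in planar graphs \cite{Dorn}. Caroppo et al.~\cite{Caroppo} recently accelerated the step that merges two tables, but they keep five labels per vertex for Steiner tree. The two general techniques for graphs of small width are the rank based approach \cite{BCKN} and Cut\&Count \cite{CutCount}. The latter gives a randomized $3^h(n\Delta)^{O(1)}$ algorithm for RST with integer coordinates. Our randomized algorithms apply Cut\&Count to regions of the plane instead of components of the solution.

Section~\ref{sectsp} presents the structure of optimal tours, followed by the states, transitions and complexity of the algorithm for RTSP. Section~\ref{secrst} treats RST, and Section~\ref{secrand} gives the randomized algorithms. Section~\ref{seccomp} compares our bounds with the general techniques, and Section~\ref{conc} concludes.

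\section{A faster algorithm for the Rectilinear TSP}
\label{sectsp}
The horizontal and vertical lines through the terminals form the \textbf{Hanan grid} $G$. Its rows are numbered $1,\dots,h$ from bottom to top and its columns $1,\dots,v$ from left to right, with $v\le n$. We assume $h\geq2$, since both problems are trivial otherwise. The vertex in row $i$ and column $j$ is written $(i,j)$. A vertex $p$ has column index $\col(p)$ and abscissa $x_p$. The edge $e_{i,j}$ joins $(i,j)$ to $(i,j+1)$, and the edge $f_{i,j}$ joins $(i,j)$ to $(i+1,j)$. The edges $e_{1,j},\dots,e_{h,j}$ form \textbf{cut} $j$. Lengths are denoted by $\ell$. The shortest paths of $G$ are the paths monotone in both coordinates, and they realize the $l_1$ distance.

The leftmost terminal of each row is \textbf{mandatory}. Any other terminal $r$ has a predecessor $r^-$, the nearest terminal to its left in the same row, and a \textbf{penalty} $2(x_r-x_{r^-})$.

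\begin{definition}
A \textbf{route} is a closed walk of $G$ that visits all mandatory terminals. Its \textbf{cost} is its length plus the penalties of the terminals it does not visit.
\end{definition}

\begin{lemma}\label{penalty}
The minimum cost of a route is the length of an optimal tour.
\end{lemma}
\begin{proof}
A tour drawn in $G$ is a route with no penalty. Conversely, take a route and treat its unvisited terminals $r$ from left to right, each time inserting a round trip from $r^-$ to $r$. The resulting closed walk visits $P$, and its length is the cost of the route. Shortcutting it gives a tour that is no longer. \qed
\end{proof}

A route is \textbf{tight} if it has minimum cost and, subject to this, minimum length. Its \textbf{legs} are the subwalks between consecutive visits to terminals.

\begin{lemma}\label{tight}
Let $W$ be a tight route.
\begin{enumerate}[(a)]
\item A closed walk that is no longer than $W$ and visits all terminals visited by $W$ is a tight route. In particular, it has the same length as $W$.
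\item Every leg of $W$ is a shortest path.
\item $W$ never traverses an edge twice in the same direction.
\end{enumerate}
\end{lemma}
\begin{proof}
The walk in (a) is a route whose cost and length are at most those of $W$. This proves (a), and (b) follows. For (c), suppose that $W$ consists of a step from $a$ to $b$, a walk $X$ back to $a$, a second step from $a$ to $b$, and a walk $Y$ back to $a$. The reverse of $X$ followed by $Y$ is a shorter closed walk on the same vertices, contradicting (a). \qed
\end{proof}

Let $m(e)\in\{0,1,2\}$ be the number of traversals of the edge $e$ by a tight route. We call $e$ \textbf{double} if $m(e)=2$; it is then traversed once in each direction. The \textbf{span} of a leg is the absolute difference between the row indices of its ends.

Consider a leg from $p$ to $q$ and a row $i$ between those of $p$ and $q$, inclusive. To \textbf{move the leg to row} $i$ is to replace it by the path that goes vertically from $p$ to row $i$, horizontally to the column of $q$, and vertically to $q$. By Lemma~\ref{tight}(a), moving one or several legs produces a tight route.

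\begin{definition}
Let $D_j$ be the number of double edges in cut $j$. A tight route is \textbf{canonical} if, among tight routes, it minimizes the following quantities in this order of priority:
\begin{enumerate}[(C1)]
\item the vector $(D_{v-1},D_{v-2},\dots,D_1)$, in lexicographic order;
\item the sum $\sum_{i,j} j\cdot m(f_{i,j})$;
\item the sum of the squares of the spans of its legs.
\end{enumerate}
\end{definition}
A canonical route exists, because there are finitely many closed walks of bounded length. The reverse of a canonical route is canonical.

\begin{lemma}\label{spur}
A canonical route uses no vertical edge at the right end of a double horizontal edge.
\end{lemma}
\begin{proof}
We use the transformation of \cite{Dunn}. Let $ab$ be a double edge of cut $j$ with right end $b$, and suppose that a vertical edge $bc$ is used. Let $d$ be the fourth corner of the rectangle $abcd$. In the multigraph of traversed edges, replace one copy of $ab$ and one of $bc$ by copies of $ad$ and $dc$. The length is unchanged and all degrees remain even. Because of the path $b,a,d,c$, the multigraph remains connected and loses no vertex. An Euler tour of it is thus a tight route. The edge $ab$ is no longer double, so $D_j$ does not increase, and the other cuts are unaffected. The sum (C2) decreases, a contradiction. \qed
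\end{proof}

Call a maximal horizontal path of double edges of a canonical route a \textbf{spur}. By Lemma~\ref{spur} and the parity of the degree of its right end, a spur meets the other edges of the route only at its left end. The route turns back at the right end, which is therefore a terminal by Lemma~\ref{tight}(b).

Let $\lambda_j(i)$ be the largest $j'\le j$ such that $(i,j')$ is a terminal, or $0$ if there is none. These numbers depend only on the input. The next lemma is the main step.

\begin{lemma}\label{partner}
Let $e_{i,j}$ be a double edge of a canonical route $W$. There is a row $i'\in\{i-1,i+1\}$ such that $m(e_{i',j})=1$, $\lambda_j(i')>\lambda_j(i)$, and some leg through $e_{i,j}$ can be moved to row $i'$.
\end{lemma}
\begin{proof}
Let $r=(i,t)$ be the right end of the spur containing $e_{i,j}$. Let $p$ and $q$ be the terminals visited just before and just after $r$. Legs are monotone, so $x_p,x_q<x_r$.

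Firstly, we locate $q$. Replacing the two legs at $r$ by a shortest path from $p$ to $q$ shortens $W$ by at least
$$(x_r-x_p)+(x_r-x_q)-|x_p-x_q|=2\big(x_r-\max(x_p,x_q)\big)>0,$$
and only $r$ can cease to be visited. If $r^-$ exists and $\max(x_p,x_q)\le x_{r^-}$, this saving covers the penalty of $r$, which contradicts tightness. After reversing $W$ if necessary, we may thus assume that $x_q>x_{r^-}$ or that $r^-$ does not exist. In both cases $q$ is not in row $i$. The leg from $r$ to $q$ must then follow the spur at least as far as $(i,j)$, and
\begin{equation}\label{eqq}
\lambda_j(i)<\col(q)\le j.
\end{equation}
By symmetry, assume that $q$ is in row $i+k$ with $k\ge1$. We take $i'=i+1$, a row to which this leg can be moved.

Secondly, we claim that for $1\le s\le k$ the edge $e_{i+s,j}$ is traversed exactly once, from left to right. Move the leg from $r$ to $q$ to row $i+s$. The cuts of index at least $t$ are unchanged. In each of the cuts $j,\dots,t-1$, the edge of row $i$ stops being double and at most one edge becomes double. Hence none of $D_{v-1},\dots,D_j$ increases. If $W$ did not use $e_{i+s,j}$, then $D_j$ would decrease, contradicting (C1). The moved leg traverses $e_{i+s,j}$ from right to left, so by Lemma~\ref{tight}(c) no other leg does. The claim follows, and in particular $m(e_{i+1,j})=1$.

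Finally, we show that $\lambda_j(i+1)\ge\col(q)$, which suffices by (\ref{eqq}). This is clear if $k=1$, so let $k\ge2$. Consider the leg that uses $e_{i+1,j}$, say from $p'$ to $q'$, so that $\col(p')\le j<\col(q')$. Both $e_{i,j}$ and $e_{i+2,j}$ are traversed from left to right by other legs. By Lemma~\ref{tight}(c), the leg from $p'$ to $q'$ can be moved neither to row $i$ nor to row $i+2$. It therefore lies entirely in row $i+1$. If $\col(p')\ge\col(q)$, we are done. Otherwise, let $w$ be the first vertex of row $i+1$ on the leg from $r$ to $q$. As $\col(q)\le\col(w)\le j$, the vertex $w$ is interior to both legs. Reversing the part of $W$ between these two visits to $w$ turns
$$r\dots w\dots q\ \dots\ p'\dots w\dots q' \qquad\text{into}\qquad r\dots w\dots p'\ \dots\ q\dots w\dots q'.$$
No multiplicity changes. Two legs of spans $k$ and $0$ are replaced by legs of spans $1$ and $k-1$, and the other legs are kept or reversed. Since $1+(k-1)^2<k^2$, this contradicts (C3). \qed
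\end{proof}

\begin{definition}
For $0\le j\le v$, let $\mathcal A_j$ be the set of words of $\{0,1,2\}^h$ that can be divided into \textbf{blocks} of three kinds: a letter $0$; a letter $1$; or two letters in positions $i,i+1$, equal to $21$ if $\lambda_j(i)<\lambda_j(i+1)$ and to $12$ otherwise.
\end{definition}
For example, if $h=3$ and $\lambda_j(1)<\lambda_j(2)<\lambda_j(3)$, then $\mathcal A_j$ consists of the eight words over $\{0,1\}$ together with $210$, $211$, $021$ and $121$.

\begin{theorem}\label{structure}
In a canonical route, the word $m(e_{1,j})\cdots m(e_{h,j})$ of each cut $j$ belongs to $\mathcal A_j$.
\end{theorem}
\begin{proof}
Assign to each row $i$ with $m(e_{i,j})=2$ a row $i'$ given by Lemma~\ref{partner}. If two rows received the same $i'$, we could move one leg from each of them to row $i'$. The edge $e_{i',j}$ would then be traversed three times, contradicting Lemma~\ref{tight}(c). The pairs $\{i,i'\}$ are thus disjoint, and each is a block since $\lambda_j(i')>\lambda_j(i)$. \qed
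\end{proof}

\subsection{States.}
\label{states}
We now draw a route, without its spurs, as a simple closed curve. Connectivity can then be recorded by a matching instead of a partition.

Enclose each vertex in a rectangular \textbf{tile}, so that the tiles form an $h\times v$ array and each edge of $G$ crosses the common side of two tiles. Given multiplicities $m(e)\in\{0,1,2\}$, each edge $e$ places $m(e)$ \textbf{ports} on the side it crosses, except that a double horizontal edge places none. Edges that do not exist, such as $e_{i,0}$, have multiplicity $0$. A \textbf{pattern} of the tile $(i,j)$ consists of multiplicities for the edges at $(i,j)$ and a pairing of all ports of the tile by disjoint chords, subject to two conditions:
\begin{enumerate}[(P1)]
\item if $m(e_{i,j})=2$, then the tile contains a chord or $m(e_{i,j-1})=2$;
\item if $(i,j)$ is a mandatory terminal, then some multiplicity is positive.
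\end{enumerate}
The cost of the pattern is $m(e_{i,j})\ell(e_{i,j})+m(f_{i,j})\ell(f_{i,j})$, plus the penalty of $(i,j)$ if it is a terminal and all its multiplicities are zero.

A \textbf{diagram} chooses a pattern for every tile so that adjacent tiles agree on the multiplicity of their common edge, and the word of each cut $j$ belongs to $\mathcal A_j$. Its cost is the sum of the costs of its patterns. Its chords join up into disjoint simple closed curves.

\begin{lemma}\label{diagram}
The minimum cost of a diagram with exactly one curve is the length of an optimal tour.
\end{lemma}
\begin{proof}
Take a diagram with one curve, and form the multigraph with $m(e)$ copies of each edge $e$. Degrees are even because the ports of each tile are paired. The curve connects all edges that carry ports. By (P1) and induction on the column, every double horizontal edge is connected to them. An Euler tour is thus a route, by (P2), and it has the same cost as the diagram.

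Conversely, take the multiplicities of a canonical route. Each tile has an even number of ports, which we pair by disjoint chords in any way. Deleting the spurs leaves a connected set of edges, which is nonempty since $h\ge2$ and which touches the left end of every spur. This gives (P1). By Theorem~\ref{structure}, we have a diagram with the same cost as the route and with at least one curve. If it has several curves, then by connectivity some tile meets two of them. This tile has two cyclically consecutive ports $a,b$ on different curves. Their chords $aa'$ and $bb'$ border a common piece of the tile, inside which they can be replaced by disjoint chords $ab$ and $a'b'$. This merges the two curves, and we repeat until only one is left. Lemma~\ref{penalty} completes the proof. \qed
\end{proof}

The tiles are processed column by column from left to right, and upwards within a column. After the tile $(i,j)$, the \textbf{frontier} follows the right sides of the tiles $(1,j),\dots,(i,j)$, the top side of $(i,j)$, and the left sides of $(i+1,j),\dots,(h,j)$. A \textbf{state} at this stage is a tuple $(\alpha,\mu,\beta,M,c)$, where
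\begin{itemize}
\item $\alpha=m(e_{1,j})\cdots m(e_{i,j})$ is a prefix of a word of $\mathcal A_j$;
\item $\mu=m(f_{i,j})$;
\item $\beta=m(e_{i+1,j-1})\cdots m(e_{h,j-1})$ is a suffix of a word of $\mathcal A_{j-1}$;
\item $M$ is the perfect matching of the frontier ports given by the arcs drawn so far;
\item $c\in\{0,1\}$ is the number of curves already closed.
\end{itemize}
The arcs are disjoint and lie on one side of the frontier, so $M$ is non-crossing.

\subsection{Transitions.}
A transition chooses a pattern for the next tile that agrees with the state on the left and bottom sides of the tile. Its cost is that of the pattern. The new multiplicities are read from the pattern, and the new $M$ and $c$ are found by joining its chords to the arcs of $M$. The transition is discarded if $c$ exceeds $1$ or if the condition on $\alpha$ or $\beta$ fails. Blocks have length at most two, so these conditions can be tested by one scan. A state thus has $O(1)$ transitions, each computed in time $O(h)$.

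\subsection{Algorithm.}
The first layer contains one state, with no edge and $c=0$. For each tile, we apply all transitions to all states of the current layer. For each state reached, we keep the least total cost and a pointer to a predecessor achieving it. A layer is stored in a trie, with $M$ written as a word of parentheses, so that an access takes time $O(h)$.

The sequences of transitions that end with $c=1$ after the last tile are exactly the diagrams with one curve. We recover a cheapest one from the pointers and convert it into an optimal tour as in Lemmas~\ref{diagram} and~\ref{penalty}. This conversion, like the computation of the penalties and of all $\lambda_j(i)$, takes time $O(hv)$.

\subsection{Complexity analysis.}
Let $|\alpha|_1$ be the number of letters $1$ in a word $\alpha$. For $z\ge1$, let $\rho(z)$ be the positive root of $\rho^2=(1+z)\rho+z$.

\begin{lemma}\label{count}
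At every stage, $\sum z^{|\alpha|_1+|\beta|_1}\le4\rho(z)^h$, where the sum is over the allowed pairs $(\alpha,\beta)$.
\end{lemma}
\begin{proof}
Give weight $z^{|\alpha|_1}$ to a word $\alpha$, and write $\rho=\rho(z)$. Let $a_k$ be the total weight of the sequences of blocks that fill $k$ given consecutive positions. Only one block of length two is available at each place. Hence
$$a_0=1,\qquad a_1=1+z,\qquad a_k=(1+z)a_{k-1}+za_{k-2}.$$
Since $\rho\ge1+z$, induction gives $a_k\le\rho^k$. A prefix of length $i$ is a sequence of blocks, possibly followed by the first letter of the block in positions $i,i+1$. These prefixes have total weight at most $a_i+za_{i-1}\le2\rho^i$. In the same way, the suffixes of length $h-i$ have total weight at most $2\rho^{h-i}$. \qed
\end{proof}

\begin{theorem}\label{thtsp}
RTSP for $n$ sorted points on $h$ horizontal lines can be solved deterministically with $O\big(nh^2(\frac{3+\sqrt{17}}2)^h\big)=O(n\,3.57^h)$ operations.
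\end{theorem}
\begin{proof}
The frontier carries $k\le|\alpha|_1+|\beta|_1+2$ ports, which have at most $2^k$ non-crossing perfect matchings. By Lemma~\ref{count}, a layer has $O(\rho(2)^h)$ states, and $\rho(2)=(3+\sqrt{17})/2<3.562$. There are $hv\le hn$ tiles, and each state is handled in time $O(h)$. \qed
\end{proof}

\section{A faster algorithm for Rectilinear Steiner tree}
\label{secrst}
By Hanan's theorem \cite{Hanan}, some shortest rectilinear Steiner tree is a subtree of $G$. We call such a subtree \textbf{optimal}. The region between rows $i$ and $i+1$ is \textbf{strip} $i$, and its edges are $f_{i,1},\dots,f_{i,v}$. They all have the same length, which allows the following exchange.

\begin{lemma}\label{swap}
Let $T$ be an optimal tree, and let $f\notin T$ be a vertical edge with both ends in $T$. Then $T+f-f'$ is an optimal tree for some edge $f'\in T$ of the same strip as $f$.
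\end{lemma}
\begin{proof}
The cycle of $T+f$ crosses the strip of $f$ an even number of times. Take for $f'$ another edge of this cycle in that strip. \qed
\end{proof}

\subsection{States and Transitions.}
\paragraph{States.} Order the vertices as the tiles were ordered above, and let $V_t$ be the set of the first $t$ vertices. The frontier $R_t$ consists of the rightmost vertex of $V_t$ in each row that meets $V_t$. No vertex of $V_t\setminus R_t$ has a neighbor outside $V_t$.

\begin{definition}\label{partial}
A $t$-\textbf{forest} is a forest $F\subseteq G[V_t]$, possibly empty or with isolated vertices, such that
\begin{enumerate}[(a)]
\item $F$ contains all terminals of $V_t$;
\item every component of $F$ meets $R_t$;
\item $F$ contains every edge of $G$ with both ends in $V(F)\cap R_t$.
\end{enumerate}
Its \textbf{state} is the set $V(F)\cap R_t$ with its partition according to the components of $F$.
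\end{definition}
Condition (c) is what reduces the number of states. A single optimal tree cannot be expected to satisfy it for all $t$, so the transitions must be able to withdraw an earlier edge.

\paragraph{Transitions.} Let $F$ be a $t$-forest and let $u=(i,j)$ be the next vertex. The \textbf{extensions} of $F$ are $F$ itself and all graphs obtained as follows:
\begin{enumerate}
\item add $u$;
\item if $(i,j-1)\in F$, optionally add $e_{i,j-1}$;
\item if $(i-1,j)\in F$, add $f_{i-1,j}$ and optionally delete one other edge of strip $i-1$.
\end{enumerate}
Every extension satisfies (c) for $t+1$. Indeed, an edge with both ends in $R_{t+1}$ either is $f_{i-1,j}$, or lies in a strip other than $i-1$ and has both ends in $R_t$. An extension is \textbf{valid} if it is a $(t+1)$-forest.

\subsection{Algorithm.}
Layer $0$ contains the empty forest. Layer $t+1$ is built from the valid extensions of the forests of layer $t$, by keeping one shortest extension for each state that occurs. Ties are broken arbitrarily. The algorithm returns a shortest connected forest of layer $hv$. This forest contains $P$, and it is optimal by the next lemma.

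\begin{lemma}\label{invariant}
For every $t$, there is an optimal tree $T$ whose induced subgraph $T[V_t]$ belongs to layer $t$.
\end{lemma}
\begin{proof}
This holds for $t=0$. Let $T$ be such a tree for $t$, and let $(i,j)$ be the next vertex. If $T$ contains $(i,j)$ and $(i-1,j)$ but not $f_{i-1,j}$, let $T'$ be obtained by inserting this edge with Lemma~\ref{swap}. Otherwise let $T'=T$. Then $F'=T'[V_{t+1}]$ is an extension of $T[V_t]$, whether or not the edge removed by the exchange lies in $G[V_t]$.

The graph $F'$ is a forest and satisfies (a) and (c). A component of $F'$ that avoids $R_{t+1}$ has no neighbor outside $V_{t+1}$, so it would be the whole of $T'$. This is impossible, because $T'$ contains a terminal of the last column, and no such vertex is in $V_{t+1}\setminus R_{t+1}$. Thus $F'$ is valid.

Layer $t+1$ therefore contains a forest $F''$ with the same state as $F'$ and with $\ell(F'')\le\ell(F')$. Replace $F'$ by $F''$ in $T'$. The resulting graph $T''$ contains $P$. It is connected, since $F''$ joins the same frontier vertices as $F'$ and satisfies (b). It is no longer than $T'$ and edge lengths are positive, so it is an optimal tree. Finally, $T''[V_{t+1}]=F''$. \qed
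\end{proof}

\subsection{Complexity.}
\begin{lemma}\label{counttree}
A layer contains at most $4\cdot3^{h+1}$ forests.
\end{lemma}
\begin{proof}
Let $S$ be the set of rows of $V(F)\cap R_t$. There are $\binom{h+1}{2k}$ sets $S$ made of $k$ maximal intervals. The frontier vertices of two consecutive rows are adjacent, except for at most one pair of rows. By (c), the set $S$ thus determines at most $k+1$ intervals, each of which lies in one component of $F$. The frontier vertices appear in order along the outer face of $G[V_t]$, so by planarity the partition of these intervals is non-crossing. The number of such partitions is a Catalan number, at most $4^{k+1}$. The number of states is therefore at most
$$\sum_k\binom{h+1}{2k}4^{k+1}\le4\sum_s\binom{h+1}{s}2^s=4\cdot3^{h+1},$$
as claimed. \qed
\end{proof}

\begin{theorem}\label{thrst}
RST for $n$ sorted points on $h$ horizontal lines can be solved deterministically with $O(nh^33^h)$ operations.
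\end{theorem}
\begin{proof}
There are $O(nh)$ layers of $O(3^h)$ forests, so it is enough to spend time $O(h^2)$ on each forest. We represent a $t$-forest $F$ by its length, a pointer to the forest and the transition it came from, and a \emph{sketch}. The sketch is obtained from $F$ by repeatedly removing leaves outside $R_t$, and then replacing by a \emph{link} every maximal path whose inner vertices have degree two and are outside $R_t$. All vertices of the sketch outside $R_t$ have degree at least three, so it has at most $2h$ vertices and fewer than $2h$ links. For each strip, a link records one edge of its path in that strip, if there is one.

Deleting an edge of $F$ that lies on no link separates a component with no vertex in $R_t$, and the extension then violates (b). Two edges of the same strip on the same link give extensions with the same length, validity and state. It thus suffices to try one deletion per link. This leaves $O(h)$ extensions. Each of them is tested on the sketch and looked up in a trie in time $O(h)$.

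Once the forests of the new layer have been chosen, the sketch of each is derived from that of its parent. We remove the link containing the deleted edge, if any, and add the new vertex and edges. We then prune leaves and merge links. There are $O(h)$ merges, each taking time $O(h)$. The final tree is recovered by replaying its insertions and deletions. \qed
\end{proof}

\section{Randomized algorithms for integer coordinates}
\label{secrand}
In this section the coordinates belong to $\{0,\dots,\Delta\}$. We follow the scheme of Cut\&Count \cite{CutCount}. It rests on the Isolation Lemma \cite{MVV}: if the elements of a set of size $Q$ receive independent uniform weights in $\{1,\dots,2Q\}$, then any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$.

For both problems, a \emph{candidate} selects one of $O(1)$ options at each of $O(hv)$ positions. Its cost is a sum of integer local terms. Some candidates are \emph{good}, and the optimum is the least cost of a good candidate. We give random weights to the pairs (position, option). It then suffices to compute, for all $x$ and $y$, the parity of the number of good candidates of cost $x$ and weight $y$. We return the least $x$ that has an odd count for some $y$, or $+\infty$ if there is none. This value is never below the optimum. By the Isolation Lemma applied to the good candidates of least cost, it equals the optimum with probability at least $1/2$.

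\subsection{Rectilinear TSP.}
The candidates are the diagrams, and the good ones are those with one curve. The chords divide each tile into pieces. A \textbf{coloring} gives each piece a color in $\{0,1,2\}$ so that:
\begin{itemize}
\item exactly one of the two pieces along each chord has color $0$;
\item pieces of adjacent tiles that share a segment have the same color;
\item pieces along the boundary of the array have color $0$.
\end{itemize}
Let $\chi$ be the Euler characteristic of the union of the closed pieces of nonzero color.

\begin{lemma}\label{mod4}
The number of colored diagrams with $\chi=1$, cost $x$ and weight $y$ is congruent modulo $4$ to twice the number of good diagrams of cost $x$ and weight $y$.
\end{lemma}
\begin{proof}
The curves of a diagram divide the plane into regions. Call a region odd or even according to the number of curves that surround it. Let $a$ be the number of odd regions and $b$ the number of bounded even regions. Each curve is the outer boundary of exactly one bounded region, so there are $a+b$ curves. A coloring gives color $0$ to the even regions and an arbitrary nonzero color to each odd region. There are thus $2^a$ colorings. The odd regions have $b$ holes in total, so $\chi=a-b$. If $\chi=1$, then either $a\ge2$ and $2^a\equiv0\pmod4$, or $(a,b)=(1,0)$. The latter case occurs exactly for the diagrams with one curve, and each of them contributes $2$. \qed
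\end{proof}

\begin{theorem}\label{thtspr}
For $n$ points of $\{0,\dots,\Delta\}^2$ on $h$ horizontal lines, the optimal RTSP length can be computed with probability at least $1/2$ in time $2.91^h(n\Delta)^{O(1)}$. The value returned is never too small.
\end{theorem}
\begin{proof}
Consider the cell complex whose faces are the pieces, whose vertices are the ports and tile corners, and whose edges are the chords and the segments of tile sides between consecutive vertices. Whether one of these objects lies in a closed piece of nonzero color can be read from any tile containing it. Charging each object to the first such tile writes $\chi$ as a sum of local terms.

We count colored diagrams with the sweep of Section~\ref{states}. A state now records $\alpha$, $\mu$, $\beta$, the colors along the frontier, and the partial sums of the cost, the weight and $\chi$. The fields $M$ and $c$ are dropped. A transition chooses a pattern with a coloring of its pieces, and counts are added modulo $4$.

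In a colored diagram, the $k$ ports divide the frontier into $k+1$ monochromatic intervals. Their colors are alternately zero and nonzero, starting and ending with zero. We store only these $2^{k/2}$ colorings of the frontier. By Lemma~\ref{count} with $z=\sqrt2$, a layer has $\rho(\sqrt2)^h(n\Delta)^{O(1)}$ states, where
$$\rho(\sqrt2)=\tfrac12\Big(1+\sqrt2+\sqrt{3+6\sqrt2}\Big)<2.91.$$
Lemma~\ref{mod4} gives the required parities, and Lemma~\ref{diagram} identifies the optimum. \qed
\end{proof}

\subsection{Rectilinear Steiner tree.}
The deletions of Section~\ref{secrst} depend on the stored forest, so they do not lend themselves to counting. Instead, we pay for all edges induced by a set of vertices and refund one vertical edge per bounded face.

Build a grid $G^+$ from $G$ by inserting a column midway between any two consecutive columns, and adding a \emph{frame} of two rows and two columns at distance $1$ around the result. After scaling by $2$, all lengths are integers. The bounded faces of $G^+$ are called \textbf{cells}.

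A candidate is a pair $(U,Z)$. Here $U$ is a set of vertices of $G^+$ that contains $P$ and avoids the frame, and we write $K=G^+[U]$. The set $Z$ is a set of \textbf{marked} cells. It must contain every cell with four corners in $U$, and it must satisfy
\begin{equation}\label{euler}
|Z|=|E(K)|-|U|+1.
\end{equation}
The cost of the candidate is $\ell(K)$ minus the sum of the heights of the marked cells. The candidate is good if every bounded face of $K$ contains a marked cell. The positions are the cells, and the option at a cell says which of its corners are in $U$ and whether it is marked. The use of marks together with an edge count is borrowed from the algorithm for Feedback Vertex Set in \cite{CutCount}.

\begin{lemma}\label{refund}
The least cost of a good candidate is the length of a shortest rectilinear Steiner tree.
\end{lemma}
\begin{proof}
Recall that a set of edges of a connected plane graph is a spanning tree if and only if the duals of the other edges form a spanning tree of the dual graph.

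View an optimal tree $T$ of $G$ as a tree of $G^+$, and let $U$ be its vertex set. Every horizontal edge of $K$ has an end in an inserted column, and hence belongs to $T$. The edges of $K$ outside $T$ are thus vertical, and their duals form a spanning tree of the dual. Root this tree at the outer face. In each bounded face, mark the cell along the edge that leads to its parent. A cell with four corners in $U$ is a face by itself, so it is marked, and (\ref{euler}) is Euler's formula. We obtain a good candidate of cost $\ell(T)$.

Conversely, let $(U,Z)$ be good. If $K$ has $\kappa\ge1$ components, then it has $|E(K)|-|U|+\kappa$ bounded faces. By (\ref{euler}), we have $\kappa=1$, and $Z$ consists of exactly one cell from each bounded face. Order the cells by decreasing height, breaking ties from bottom to top and then from left to right. Let $c_\Phi$ be the first cell of a bounded face $\Phi$. It does not touch the frame, so it has a left neighbor. This neighbor comes earlier in the order, and therefore lies in a different face $\Phi'$. The left side of $c_\Phi$ is thus an edge of $K$ separating $\Phi$ from $\Phi'$. Either $\Phi'$ is the outer face or $c_{\Phi'}$ precedes $c_\Phi$, so iterating $\Phi\mapsto\Phi'$ always leads to the outer face. The duals of the selected edges therefore form a spanning tree of the dual. Deleting these edges from $K$ leaves a tree that contains $P$. Each $c_\Phi$ is at least as high as the marked cell of $\Phi$, so the length of this tree is at most the cost of $(U,Z)$. \qed
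\end{proof}

A \textbf{labeling} of a candidate gives label $0$ to the vertices of $U$, and label $1$ or $2$ to the other vertices of $G^+$, so that:
\begin{itemize}
\item the vertices of the frame have label $1$;
\item no cell has both a corner labeled $1$ and a corner labeled $2$;
\item no marked cell has a corner labeled $2$.
\end{itemize}

\begin{lemma}\label{mod2}
A candidate has an odd number of labelings if and only if it is good.
\end{lemma}
\begin{proof}
A vertex outside $U$ lies in the same face of $K$ as all cells around it. Two cells of the same face are linked by a chain of cells in which consecutive cells share a side not in $K$. As $K$ is induced, such a side has an end outside $U$. The second condition therefore says exactly that vertices outside $U$ lying in the same face have the same label. This label is forced to be $1$ in the outer face and in the faces containing a marked cell. Every other face contains a vertex outside $U$, because its cells are unmarked, and its label is free. The number of labelings is thus $2^b$, where $b$ is the number of bounded faces with no marked cell. \qed
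\end{proof}

\begin{theorem}\label{thrstr}
For $n$ points of $\{0,\dots,\Delta\}^2$ on $h$ horizontal lines, the optimal RST length can be computed with probability at least $1/2$ in time $(1+\sqrt2)^h(n\Delta)^{O(1)}$. The value returned is never too small.
\end{theorem}
\begin{proof}
By Lemmas~\ref{refund} and~\ref{mod2}, it suffices to count labeled candidates modulo $2$, by cost and weight. Apart from (\ref{euler}), each constraint involves only the mark and the corners of one cell. Charging each vertex and edge to a fixed incident cell writes the cost and the quantity $|Z|-|E(K)|+|U|$ as sums over cells.

Process the cells column by column, upwards within a column. The processed cells are separated from the others by a path of $G^+$ with at most $h+3$ vertices. A state records the labels on this path and the partial sums of the cost, the weight and $|Z|-|E(K)|+|U|$. A transition chooses the mark of the next cell and the labels of its new corners. At the end we retain the states whose third sum is $1$.

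Consecutive vertices of the path share a cell, so we store only words with no factor $12$ or $21$. Let $s_k$ and $s'_k$ count such words of length $k$ that end with a zero and a nonzero letter respectively. Then $s_{k+1}=s_k+s'_k$ and $s'_{k+1}=2s_k+s'_k$. The eigenvalues of this recurrence are $1\pm\sqrt2$, so a layer has $(1+\sqrt2)^h(n\Delta)^{O(1)}$ states. \qed
\end{proof}

\section{Comparison with the rank based and Cut\&Count techniques}
\label{seccomp}
The Hanan grid has pathwidth at most $h$, so algorithms for graphs of small width apply to it. Table~\ref{table} lists the resulting bases, where $\omega\ge2$ is the exponent of matrix multiplication.

\paragraph{Steiner tree.} The rank based algorithm \cite{BCKN} is deterministic and accepts arbitrary weights. Its base $1+2^\omega$ is at least $5$, whatever the value of $\omega$. Cut\&Count solves unweighted Steiner tree with base $3$ in the treewidth \cite{CutCount}, and it applies to integer instances of RST once the edges are subdivided into unit segments. Theorem~\ref{thrst} reaches this base without randomness and without any restriction on the coordinates. For general graphs parameterized by pathwidth, base $3$ is optimal under the Strong Exponential Time Hypothesis \cite{CutCount}. Theorem~\ref{thrstr} goes below it for Hanan grids with polynomially bounded integer coordinates.

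\paragraph{Traveling salesman.} For a closed walk through prescribed vertices, the base of the rank based approach is estimated in \cite{CC} as $1+2^{\omega+1}\ge9$. Smaller bases are known for other problems. Cut\&Count has base $4$ for a shortest closed walk through all vertices of an unweighted graph \cite{CutCount}. Hamiltonian Cycle has base $2+\sqrt2$ in the pathwidth \cite{CKN} and $1+\sqrt2$ in the cutwidth \cite{BCK}; the factor $\sqrt2$ per port in Theorem~\ref{thtspr} is a planar counterpart of the factor $\sqrt2$ per path end in these two algorithms. None of these results directly covers RTSP, where a tour can both omit and repeat vertices of the grid.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Setting & Algorithm & RTSP & RST\\
\hline
deterministic, & rank based \cite{BCKN,CC} & $1+2^{\omega+1}$ & $1+2^\omega$\\
arbitrary coordinates & Cambazard and Catusse \cite{CC} & $6.83$ & $5$\\
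 & Theorems~\ref{thtsp} and~\ref{thrst} & $\mathbf{3.57}$ & $\mathbf{3}$\\
\hline
randomized, integer coordinates, & Cut\&Count \cite{CutCount} & -- & $3$\\
time polynomial in $\Delta$ & Theorems~\ref{thtspr} and~\ref{thrstr} & $\mathbf{2.91}$ & $\mathbf{2.42}$\\
\hline
\end{tabular}
\vspace{0.2cm}
\caption{Bases of the exponential dependence on $h$, rounded up.}
\label{table}
\end{center}
\end{table}

\section{Concluding remarks}
\label{conc}
Exchanges between edges of equal length reduce the base from $6.83$ to $3.57$ for RTSP and from $5$ to $3$ for RST, while the algorithms remain deterministic and linear in $n$. We have not implemented them, and we do not claim that these bases are optimal. The proofs for RTSP move legs freely between rows, so they do not apply as they stand to warehouses, where items lie inside the aisles. It remains open whether RTSP admits a deterministic algorithm with base $3$, and whether the bases of Section~\ref{secrand} can be reached for arbitrary coordinates.

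\end{document}
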